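# Learning to Act in Continuous Dec-POMDPs with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many episodes a team needs to learn a near-optimal plan in a smooth continuous decentralized partially observable Markov decision process. Suppose the model is $\beta$-Hölder in controls and observations. Let $d_u$ be the dimension of one joint control and $d_z$ the largest dimension of one agent's observation. For every fixed horizon of at least two, $\tilde\Theta(\epsilon^{-2-(d_u+d_z)/\beta})$ episodes are necessary and sufficient. The exponent depends on neither the horizon nor the hidden state space, and no observability condition is needed. Our algorithm does not know $\beta$ and converges with probability one to the optimal value. It also learns discounted infinite-horizon problems from polynomially many samples.

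**Keywords:** Decentralized Partially Observable Markov Decision Processes, Reinforcement Learning, Minimax Rates, Sparse Grids.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents pursue a common reward while each acts on its own observations [Bernstein et al., 2000]. Dibangoye and Buffet [2018] formulated reinforcement learning for continuous Dec-POMDPs and introduced the oSARSA algorithm. Their convergence result (Theorem 3 there) has three limitations. Its proof covers only finite models. It assumes that occupancy states are estimated without error. And it gives no rate, since it relies on visiting every plan. They left open a probably approximately correct (PAC) guarantee. Other work falls into two families.

The first family relies on finiteness or on informative feedback. Peralez et al. [2025] give a sequential variant of oSARSA that keeps its convergence guarantee, and Zhang et al. [2022] give PAC bounds for tabular Dec-POMDPs. Better bounds are known when observations reveal the state [Liu et al., 2022], when agents also share information [Liu and Zhang, 2023], or when states are disclosed in hindsight [Lee et al., 2023]. For fully observable models with integer smoothness $\beta$ and a simulator, Maran et al. [2024] obtain the optimal exponent $2+d/\beta$, where $d$ is the state-action dimension.

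The second family applies more generally. One can quantize controls and observations [Saldi et al., 2017], then evaluate all quantized plans by importance sampling [Kearns et al., 1999; see also Jia et al., 2023]. At horizon $\ell$, this combination gives a bound of order
$$\epsilon^{-2-(\ell d_u+(\ell-1)d_z)/\min(\beta,1)}$$
up to logarithms. It is the best general guarantee we know of. Its exponent grows with the horizon, so it is superpolynomial for discounted problems.

This paper replaces that exponent by $2+(d_u+d_z)/\beta$ and proves that the new one is optimal. Two facts give the upper bound. First, composing smooth transition kernels produces *mixed* smoothness across time, whatever the hidden state is. One can therefore share a single resolution budget among all control intervals. Second, at each resolution, every decentralized plan acts as a mixture of products of small private tables. One therefore pays for the observations of a single agent. To our knowledge, the horizon-free exponent is new even for one agent.

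Several tools are borrowed. Section 2.2 is the static reduction of Witsenhausen [1988]. The approximation scheme is the sparse grid of Smolyak [1963], in the combination form of Griebel et al. [1992]. Related statistical uses appear in Neumann [2000] and Haji-Ali et al. [2016]. The main lower bound uses the moment-matching method of Lepski et al. [1999] and Cai and Low [2011].

Section 2 defines the model. Section 3 shows how to evaluate all plans from one data set. Section 4 gives the algorithm and the main theorem, and Section 5 gives the lower bounds.

## 2 Planning in Dec-POMDPs as Integration

### 2.1 Smooth Dec-POMDPs

A *box* of dimension $d\ge0$ is the product of a finite set of labels with $[0,1]^d$. Integrals and densities on a box always refer to its uniform probability measure.

There are $n$ agents and control intervals $t=0,\dots,\ell-1$. The hidden state lies in an arbitrary measurable space $X$, and $x_0\sim b_0$. At interval $t$, agent $i$ picks a control $u^i_t$ in a box $U^i_t$, and the team earns $r_t(x_t,u_t)\in[-1,1]$. Any discount factor is absorbed in $r_t$. If $t<\ell-1$, the pair $(x_{t+1},z_{t+1})$ is drawn from
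$$p_t^{u_t,z}(x_t,\mathrm dy)\,\mathrm dz,$$
where $p_t^{u,z}(x,\cdot)$ is a nonnegative measure on $X$ that depends measurably on $(x,u,z)$. Agent $i$ sees only the component $z^i_{t+1}$, which lies in a box $Z^i_{t+1}$. We write $U_t=\prod_iU^i_t$ and $Z_t=\prod_iZ^i_t$, and let $Z_\ell$ be a point.

A *plan* $\rho$ consists of Borel decision rules $z^i_{1:t}\mapsto u^i_t$. Its expected total reward is $J(\rho)$, and $J^*\doteq\sup_\rho J(\rho)$. Recalling one's own controls adds nothing, since they are functions of one's observations. Randomizing adds nothing either, since it only averages such plans.

For $\beta>0$, let $\|f\|_\beta$ be the least $L$ with the following property. For each label, $f$ and its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

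**Definition 1.** *Let $L\ge1$. A Dec-POMDP is $(\beta,L)$-smooth if, for all $t$, all $x$ and all measurable $f:X\to[-1,1]$, the functions*
$$u\mapsto r_t(x,u)\qquad\text{and}\qquad(u,z)\mapsto\textstyle\int f(y)\,p_t^{u,z}(x,\mathrm dy)$$
*have norm $\|\cdot\|_\beta$ at most $L$.*

No regularity is asked of plans, or of the dependence on hidden states. Every finite Dec-POMDP is smooth, with $L=\max_t|Z_t|$. Define
$$D\doteq\max_t\Big(\dim U_t+\max_i\dim Z^i_{t+1}\Big),\qquad\theta\doteq\frac{\beta}{2\beta+D}.$$
For time-invariant spaces and $\ell\ge2$, we have $D=d_u+d_z$. If $D=0$, then $\beta$ plays no role and we set $\beta=1$. Thus $2\beta+D\ge1$ and $\theta\le\min(\beta,1/2)$ in all cases.

In Sections 2–4 the model is $(\beta,L)$-smooth. The letter $C$ denotes a constant that may change from line to line. It depends only on $n$, $\beta$, $L$ and bounds on the dimensions and numbers of labels of the $U^i_t$ and $Z^i_t$. It never depends on $\ell$ or $X$.

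As in Dibangoye and Buffet [2018], learning is centralized and execution is decentralized. The learner knows $\ell$ and the boxes. It runs episodes and records controls, observations and rewards.

### 2.2 Reward Densities

Let $H_t$ be the box of histories $h=(u_0,z_1,\dots,z_t,u_t)$. We split $h$ into *blocks* $w_s=(u_s,z_{s+1})$ for $s<t$ and $w_t=u_t$. The *reward density* is
$$G_t(h)\doteq\int b_0(\mathrm dx_0)\,p_0^{w_0}(x_0,\mathrm dx_1)\cdots p_{t-1}^{w_{t-1}}(x_{t-1},\mathrm dx_t)\,r_t(x_t,w_t).\tag{1}$$
Let $h_\rho(z)$ be the history that plan $\rho$ produces from observations $z=z_{1:t}$. For bounded Borel $F$ on $H_t$, put
$$\langle\rho,F\rangle\doteq\textstyle\int F(h_\rho(z))\,\mathrm dz.$$
This pairing does not involve the unknown model, and $|\langle\rho,F\rangle|\le\|F\|_\infty$. An episode is *exploratory* if all its controls are drawn independently and uniformly.

**Lemma 1.** *The following hold.*

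1. *Every plan satisfies $J(\rho)=\sum_t\langle\rho,G_t\rangle$.*
2. *In an exploratory episode, the history $h_t$ has density at most $L^t$, and $\mathbb E\{r_tF(h_t)\}=\int FG_t$ for all bounded Borel $F$.*
3. *If $h$ and $h'$ have the same labels, then $|G_t(h)-G_t(h')|\le C^\ell\|h-h'\|_\infty^{\min(\beta,1)}$.*

*Proof.* For the two identities, write the joint law of states, controls and observations, and integrate out the states first. Definition 1 with $f\equiv1$ gives $p_s^w(x,X)\le L$, which yields the density bound.

For the last claim, change one block at a time. In (1), the factors before block $s$ form a measure of mass at most $L^s$. For $s<t$, the factors after it form a function of $x_{s+1}$ bounded by $L^{t-s-1}$. Definition 1 then bounds the change caused by block $s$. Sum over $s\le t$. $\square$

## 3 Learning in Dec-POMDPs on Sparse Grids

Lemma 1 suggests estimating each $G_t$ and maximizing over plans. Three issues arise. The dimension of $H_t$ grows with $t$. The estimates must hold for all measurable plans at once. Finally, the search must be made finite.

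### 3.1 Addressing Prediction Issues

A *cell of level $k$* in a box of dimension $d$ is a label together with a dyadic cube of side $2^{-k}$. Boundary points are assigned to cells coordinate by coordinate. A point $w$ is described by its cell $\bar w$ and its rescaled position $\omega(w)\in[0,1]^d$ in that cell, called its *offset*. Under the uniform measure, cell and offset are independent and uniform.

Fix an *order* $\nu\ge1$. Let $\Pi_k$ be the orthogonal projection onto functions that are, on each cell, polynomials of degree less than $\nu$ in every coordinate. The Legendre polynomials on $[0,1]$ satisfy $|P_a|\le1$ and $\int P_a^2=1/(2a+1)$. Hence $\Pi_k$ has kernel
$$\kappa_k(w,w')=\nu^{2d}\cdot\#\{\text{cells}\}\cdot\mathbf 1\{\bar w=\bar w'\}\cdot\mathbb E_\alpha\{P_\alpha(\omega(w))P_\alpha(\omega(w'))\}.\tag{2}$$
Here $P_\alpha(\omega)=\prod_jP_{\alpha_j}(\omega_j)$, and $\alpha\in\{0,\dots,\nu-1\}^d$ has independent coordinates, each equal to $a$ with probability $(2a+1)/\nu^2$.

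All bounds in this section are for $\nu=\lceil\beta\rceil$. The operator $\Pi_k$ has norm at most $\nu^{2d}$ on bounded functions, and it reproduces the Taylor polynomial of degree $\nu-1$ on each cell. So $\|f-\Pi_kf\|_\infty\le C2^{-\beta k}\|f\|_\beta$. With $\Delta_k\doteq\Pi_k-\Pi_{k-1}$ and $\Pi_{-1}\doteq0$, it follows that
$$\|\Delta_kf\|_\infty\le C2^{-\beta k}\|f\|_\beta.\tag{3}$$

On $H_t$, each block receives its own level. For $\mathbf k=(k_0,\dots,k_t)$, let $|\mathbf k|=\sum_sk_s$, and let $\Pi_{\mathbf k}$ and $\Delta_{\mathbf k}$ be the tensor products over blocks. The kernel $\kappa_{\mathbf k}$ of $\Pi_{\mathbf k}$ is again given by (2), with $d=\dim H_t$ and cells of level $k_s$ in block $s$. Put $B_m\doteq\binom{m+\ell}{\ell}$, which bounds the number of $\mathbf k$ with $|\mathbf k|\le m$.

**Lemma 2.** *For all $t<\ell$ and $m\ge0$,*
$$\Big\|G_t-\sum_{|\mathbf k|\le m}\Delta_{\mathbf k}G_t\Big\|_\infty\le C^\ell B_m2^{-\beta m}.$$

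*Proof.* Fix $\mathbf k$ and $h=(w_0,\dots,w_t)$. Define functions on $X$ backwards in time:
$$f_t(x)\doteq\big(\Delta_{k_t}r_t(x,\cdot)\big)(w_t),\qquad f_s(x)\doteq\Big(\Delta_{k_s}\Big[w\mapsto\int f_{s+1}(y)\,p_s^w(x,\mathrm dy)\Big]\Big)(w_s).$$
Each $\Delta_k$ has a bounded kernel. By Fubini's theorem, the $f_s$ are measurable and $\Delta_{\mathbf k}G_t(h)=\int f_0\,\mathrm db_0$.

Definition 1 and (3) give $\|f_t\|_\infty\le CL2^{-\beta k_t}$ and $\|f_s\|_\infty\le CL2^{-\beta k_s}\|f_{s+1}\|_\infty$. The gains of the blocks therefore multiply:
$$\|\Delta_{\mathbf k}G_t\|_\infty\le C^\ell2^{-\beta|\mathbf k|}.\tag{4}$$

By (4), the series $\sum_{\mathbf k}\Delta_{\mathbf k}G_t$ converges absolutely. Its partial sum over $\{0,\dots,K\}^{t+1}$ is $\Pi_{(K,\dots,K)}G_t$, which tends uniformly to $G_t$ by Lemma 1(3). It remains to bound the tail.

Every index of weight $m+j$ is the sum of an index of weight $m$ and one of weight $j$. Hence
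$$\sum_{|\mathbf k|>m}2^{-\beta|\mathbf k|}\le B_m2^{-\beta m}\sum_{\mathbf k}2^{-\beta|\mathbf k|}=B_m2^{-\beta m}(1-2^{-\beta})^{-t-1}.\qquad\square$$

### 3.2 Addressing Estimation Issues

From $N$ independent exploratory episodes, indexed by $\tau$, form
$$\hat G_{t,\mathbf k}(h)\doteq\frac1N\sum_{\tau=1}^Nr_t^{[\tau]}\,\kappa_{\mathbf k}(h,h_t^{[\tau]}).$$
By Lemma 1(2), its mean is $\Pi_{\mathbf k}G_t(h)$. It may be a very poor pointwise estimate, because most joint cells may contain no data. It is nevertheless accurate when paired with a decentralized plan.

**Lemma 3.** *Let $t<\ell$, $|\mathbf k|\le m$ and $\lambda>0$, and put $v\doteq2^{Dm}(m+1+\lambda)/N$. With probability at least $1-e^{-\lambda}$, every plan satisfies*
$$|\langle\rho,\hat G_{t,\mathbf k}-\Pi_{\mathbf k}G_t\rangle|\le C^\ell(\sqrt v+v).$$

*Proof.* A cell of $H_t$ specifies, for each agent $i$, a sequence $\bar u^i$ of control cells and a sequence $\bar z^i$ of observation cells. Let $A$ be the number of values of $\bar u=(\bar u^1,\dots,\bar u^n)$, and $S^i$ the number of values of $\bar z^i$. There are $A\prod_iS^i$ cells in all. By the definition of $D$,
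$$AS^i\le C^\ell2^{Dm}\quad\text{for each }i.\tag{5}$$

A *signed table* of agent $i$ is an array $\sigma^i(\bar u^i,\bar z^i)$ that has, for each $\bar z^i$, exactly one nonzero entry, equal to $\pm1$. There are at most $(2A)^{S^i}$ of them. Let $\mathcal F$ be the finite family of functions
$$F_{\alpha,\sigma}(h)\doteq A\,P_\alpha(\omega(h))\prod_i\sigma^i(\bar u^i,\bar z^i),$$
where $(\bar u,\bar z)$ is the cell of $h$. For bounded $F$, write
$$Y(F)\doteq\frac1N\sum_\tau r_t^{[\tau]}F(h_t^{[\tau]})-\int FG_t.$$
The quantity to be bounded is $|Y(K_\rho)|$, where $K_\rho(h)\doteq\int\kappa_{\mathbf k}(h_\rho(z),h)\,\mathrm dz$.

We first reduce to $\mathcal F$. Write $z=\zeta(\bar z',\omega')$ in terms of its cells and offsets. In the integral defining $K_\rho(h)$, only $\bar z'=\bar z$ contributes, and this has probability $1/\prod_iS^i$. So (2) gives
$$K_\rho(h)=\nu^{2d}\,\mathbb E_\alpha\int A\,P_\alpha(\omega(h))\,\Phi_{\alpha,\omega'}(\bar u,\bar z)\,\mathrm d\omega',$$
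where, with $h'=h_\rho(\zeta(\bar z,\omega'))$,
$$\Phi_{\alpha,\omega'}(\bar u,\bar z)\doteq\mathbf 1\{\text{the controls of }h'\text{ lie in }\bar u\}\,P_\alpha(\omega(h')).$$

Fix $\alpha$ and $\omega'$. Since $\rho$ is decentralized, the controls and observations of agent $i$ in $h'$ depend on $\bar z^i$ alone. Both the indicator and $P_\alpha$ are products over agents. Thus $\Phi_{\alpha,\omega'}=\prod_i\phi^i(\bar u^i,\bar z^i)$, where $\phi^i$ has, for each $\bar z^i$, at most one nonzero entry, and that entry lies in $[-1,1]$.

Each $\phi^i$ is therefore a convex combination of signed tables. Expanding the product and using the linearity of $Y$, we get, for every plan,
$$|Y(K_\rho)|\le\nu^{2d}\max_{F\in\mathcal F}|Y(F)|,\qquad\text{with }\nu^{2d}\le C^\ell.\tag{6}$$

Each $F\in\mathcal F$ is bounded by $A$ and vanishes outside a set of measure $1/A$. By Lemma 1(2), $\mathbb E\{(r_tF(h_t))^2\}\le L^tA$. Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
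$$|Y(F)|\le\sqrt{2L^tAy/N}+2Ay/N.$$
Take $y=\lambda+\log(2\nu^d)+\sum_iS^i\log(2A)$ and a union bound over $\mathcal F$. By (5), $Ay\le C^\ell2^{Dm}(m+1+\lambda)$. Now apply (6). $\square$

Expanding the tensor product gives $\Delta_{\mathbf k}=\sum_\chi(-1)^{|\chi|}\Pi_{\mathbf k-\chi}$, where $\chi$ ranges over the vectors in $\{0,1\}^{t+1}$ with $\chi\le\mathbf k$. This leads to the estimator
$$\hat J_{m,\nu}(\rho)\doteq\sum_{t<\ell}\Big\langle\rho,\sum_{|\mathbf k|\le m}\sum_\chi(-1)^{|\chi|}\hat G_{t,\mathbf k-\chi}\Big\rangle.\tag{7}$$

**Theorem 1.** *Let $m\ge0$, $\delta\in(0,1)$ and $v\doteq2^{Dm}(m+\log(2/\delta))/N$. With probability at least $1-\delta$, every plan satisfies*
$$|\hat J_{m,\lceil\beta\rceil}(\rho)-J(\rho)|\le C^\ell B_m\big(2^{-\beta m}+\sqrt v+v\big).$$

*Proof.* There are at most $\ell B_m\le2^{m+2\ell}$ pairs $(t,\mathbf k)$ with $|\mathbf k|\le m$. Apply Lemma 3 to each with $\lambda=\log(\ell B_m/\delta)$, and note that $m+1+\lambda\le C\ell(m+\log(2/\delta))$.

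The sum (7) has at most $\ell2^\ell B_m$ terms. It is therefore within $C^\ell B_m(\sqrt v+v)$ of $\sum_t\langle\rho,\sum_{|\mathbf k|\le m}\Delta_{\mathbf k}G_t\rangle$. By Lemmas 1(1) and 2, the latter is within $C^\ell B_m2^{-\beta m}$ of $J(\rho)$. $\square$

### 3.3 Addressing Plan Search Issues

In a *grid plan of level $j$*, agents use only the level-$j$ cells of their observations and play only centers of level-$j$ cells. There are finitely many such plans. Since Theorem 1 covers all plans, a fine grid costs no extra samples.

**Lemma 4.** *Some grid plan of level $j$ has value at least $J^*-C^\ell2^{-j\min(\beta,1)}$.*

*Proof.* Take any plan $\rho$, and split all observations into level-$j$ cells and offsets. By Lemma 1(1), $J(\rho)$ is the average of $\sum_tG_t(h_\rho(z_{1:t}))$ over both. So there are interior offsets $\omega'$ for which the average over cells is at least $J(\rho)$.

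Let each agent replace the offsets of its own observations by those in $\omega'$, apply $\rho$, and round each control to the center of its cell. This is a grid plan. On any observations with cells $\bar z$, it produces a history that has the same labels as $h_\rho(\zeta(\bar z,\omega'))$ and lies within $2^{-j}$ of it. By Lemma 1(3), its value is at least $J(\rho)-C^\ell2^{-j\min(\beta,1)}$. Take the supremum over $\rho$. $\square$

## 4 The Sparse-Grid Plan Search Algorithm

The algorithm builds one candidate for each budget $m$ and order $\nu$. Like oSARSA, it compares plans by their empirical returns. This comparison removes the need to know $\beta$, $L$ or $\delta$.

**Algorithm 1** Sparse-Grid Plan Search

```
for rounds j = 1, 2, ... do
    Collect N = 2^j exploratory episodes.
    For each m in {0,...,j} and ν in {1,...,j}, compute a candidate
        maximizing (7) over the grid plans of level j.
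    Run each candidate for ⌈N / (j(j+1))⌉ fresh episodes.
    Output the candidate ρ_j with the highest average return.
end for
```

Rounds $1$ to $j$ use at most $7\cdot2^j$ episodes in total. We can now state the main result.

**Theorem 2.** *In any $(\beta,L)$-smooth Dec-POMDP, for all $j\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$J^*-J(\rho_j)\le C^\ell\binom{j+\ell}{\ell}\left(\frac{j+\log(1/\delta)}{2^j}\right)^{\beta/(2\beta+D)}.\tag{8}$$
*For fixed $\ell$ and $\delta$, an $\epsilon$-optimal plan is thus found within*
$$O\big(\epsilon^{-2-D/\beta}(\log(1/\epsilon))^{\ell(2+D/\beta)+1}\big)$$
*episodes. Moreover, with probability one, $J^*-J(\rho_j)=O(j^{\ell+\theta}2^{-\theta j})$.*

*Proof.* Let $N=2^j$ and $\iota=j+\log(1/\delta)$. If $j<\lceil\beta\rceil$ or $\iota>N$, then (8) follows from $J^*-J(\rho_j)\le2\ell$ by enlarging $C$.

Otherwise, consider the candidate with
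$$\nu=\lceil\beta\rceil,\qquad m=\left\lfloor\frac{\log_2(N/\iota)}{2\beta+D}\right\rfloor\in\{0,\dots,j\}.$$
Apply Theorem 1 with $\delta/2$. Here $2^{-\beta m}\le2^\beta(\iota/N)^\theta$ and $v\le3(\iota/N)^{2\theta}\le3$. So, with probability at least $1-\delta/2$, all plans are evaluated to within $C^\ell B_j(\iota/N)^\theta$. The loss in Lemma 4 is at most $C^\ell N^{-\theta}$. Hence this candidate is within $C^\ell B_j(\iota/N)^\theta$ of $J^*$.

Now condition on the exploratory episodes. Returns lie in $[-\ell,\ell]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every candidate's average return is within
$$\ell\sqrt{\frac{2j(j+1)\log(4j(j+1)/\delta)}{N}}\le C\ell B_j\sqrt{\iota/N}$$
of its value. The final selection loses at most twice this amount. Since $\theta\le1/2$, (8) follows.

Solving (8) for $2^j$ gives the episode count. Taking $\delta=2^{-j}$ and applying the Borel–Cantelli lemma gives the last claim. $\square$

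For finite models, we recover the convergence guarantee of Dibangoye and Buffet [2018] with no assumption on estimation errors or on the plans visited.

**Corollary 1.** *In any finite Dec-POMDP, with probability one, $\rho_j$ is optimal for all large $j$.*

*Proof.* There are finitely many plans, and $J(\rho_j)\to J^*$ almost surely. $\square$

The dependence on $\ell$ in (8) is mild enough to handle infinite horizons.

**Corollary 2.** *Consider a time-invariant $(\beta,L)$-smooth Dec-POMDP with infinite horizon and discount factor $\gamma\in(0,1)$. For $\epsilon,\delta\in(0,1)$, an $\epsilon$-optimal plan can be learned, with probability at least $1-\delta$, from*
$$\left(\frac{2}{\epsilon(1-\gamma)}\right)^{C/(1-\gamma)}\log^4(e/\delta)$$
*episodes of length $\ell=\lceil\log_\gamma(\epsilon(1-\gamma)/4)\rceil$.*

*Proof.* Truncation at $\ell$ changes every value by at most $\epsilon/4$. It therefore suffices to make (8) at most $\epsilon/2$ and to continue the plan arbitrarily.

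For any $\eta>0$, the binomial theorem gives $B_j\le(1+\eta)^j(1+1/\eta)^\ell$. Choose $1+\eta=2^{\theta/2}$, and use $j+\log(1/\delta)\le3\cdot2^{j/4}\log(e/\delta)$. The right side of (8) is then at most $C^\ell(2^{-j/4}\log(e/\delta))^\theta$.

So $2^j\ge(2C^\ell/\epsilon)^{4/\theta}\log^4(e/\delta)$ is enough. Conclude with $\ell\le1+\log(4/(\epsilon(1-\gamma)))/(1-\gamma)$. $\square$

The exponent can also be free of the number of agents. Say that a model with time-invariant spaces has *private actuators* if each step runs as follows.

- The controls produce independent hidden effects $v^i\sim Q^i(\cdot\mid x,u^i)$. For all $x$ and measurable $|f|\le1$, the map $u^i\mapsto\int f\,\mathrm dQ^i(\cdot\mid x,u^i)$ has norm $\|\cdot\|_\beta\le L$.
- The reward and the law of the next state $y$ are arbitrary measurable functions of $(x,v^1,\dots,v^n)$.
- The joint observation has a density $O(\cdot\mid y)$ with $\|O(\cdot\mid y)\|_\beta\le L$.

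**Corollary 3.** *With private actuators, the guarantee of Theorem 2 is attained with $\ell$ replaced by $(n+1)\ell$ and $D=\max_i\max(\dim U^i,\dim Z^i)$.*

*Proof.* Split each interval into $n+1$ intervals, in the spirit of Peralez et al. [2025]. In the $i$th, only agent $i$ acts, nothing is observed, and $v^i$ is appended to the hidden state. In the last, nobody acts, the reward is paid, and $(y,z)$ is drawn. The new model is $(\beta,L)$-smooth, has the same plans and values, and has the stated $D$. Run Algorithm 1 on it. $\square$

## 5 Lower Bounds

In this section the spaces are time-invariant cubes without labels. A learner may be randomized and adaptive, and it outputs a plan $\hat\rho$. We first show that the exponent in Theorem 2 is optimal, even with much stronger access to the model.

**Lemma 5.** *For each integer $q\ge1$, there are laws $\mu_0,\mu_1$ on $[-1,1]$ with the following properties.*

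1. *The gap $g\doteq\mathbb E_{\mu_1}|\xi|-\mathbb E_{\mu_0}|\xi|$ is at least $1/(2q^2)$.*
2. *Let $0<\eta\le1$. Draw $\xi$, then draw $R\le\eta^{-2}$ independent signs of mean $\eta\xi$. The laws of the signs under $\mu_0$ and $\mu_1$ are within $2^{1-q}$ in total variation.*

*Proof.* Let $Y$ be binomial with parameters $(2q,1/2)$. Take the laws of $(Y-q)/q$ conditioned on each parity of $Y$. The difference of their expectations of a function is $2^{1-2q}$ times a finite difference of order $2q$. So their moments agree up to order $2q-1$.

The second difference of $y\mapsto|y-q|/q$ is $2/q$ at the center and zero elsewhere. Naming the two laws suitably, we get
$$g=\frac{1}{q\,4^{q-1}}\binom{2q-2}{q-1}\ge\frac1{q(2q-1)}.$$

Relative to fair signs, the likelihood of $y_{1:R}$ given $\xi$ is $\sum_I(\eta\xi)^{|I|}\prod_{i\in I}y_i$, with $I$ ranging over subsets of $\{1,\dots,R\}$. The products are orthonormal. Hence the squared $L^2$ distance between the two mixture likelihoods is at most
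$$4\sum_{s\ge2q}\binom Rs\eta^{2s}\le4\sum_{s\ge2q}\frac1{s!}\le\frac8{(2q)!}\le2^{4-2q}.$$
Total variation is at most half the $L^2$ distance. $\square$

**Theorem 3.** *Fix $\beta>0$, $\ell\ge2$ and cubes with $d_z\ge1$ and every $\dim U^i\ge1$. There is $c>0$ such that the following holds for all large $N$. For any learner using at most $N$ episodes, some $(\beta,1)$-smooth Dec-POMDP with two hidden states satisfies*
$$\mathbb P\big\{J^*-J(\hat\rho)\ge cN^{-\theta}/\log^2N\big\}\ge3/4.$$
*This remains true if the learner sees the hidden states, or instead makes $N$ calls to a generative model.*

*Proof.* In the hard instances, the first joint control selects a sensor, and the team must find the most informative one.

*The models.* Let agent 1 have observation dimension $d_z$. Cut $U$ into $A=2^{kd_u}$ cells and $Z^1$ into $S=2^{kd_z}$ cells of level $k$. Fix $C^\infty$ functions $\psi,\psi'$ with values in $[0,1]$ and maximum 1, compactly supported in the interiors of $U$ and $Z^1$. For $\xi\in[-1,1]^{A\times S}$, set
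$$F_\xi(u,z^1)\doteq\eta\,\xi_{\bar u,\bar z^1}\,\psi(\omega(u))\,\psi'(\omega(z^1)),\qquad\eta\doteq c_12^{-\beta k}.$$
Derivatives of order $s\le\lceil\beta\rceil$ are $O(\eta2^{ks})$. Those of order $\lceil\beta\rceil-1$ therefore vary by $O(\eta2^{k(\lceil\beta\rceil-1)}\min(1,2^k\varrho))$ over distance $\varrho$. Hence $\|F_\xi\|_\beta\le1$ for a small constant $c_1$.

Let $X=\{-1,1\}$, fix the initial state, and put
$$p_0^{u,z}(x,\{y\})\doteq\tfrac12\big(1+yF_\xi(u,z^1)\big),\qquad r_1(y,u)\doteq y\big(u_{(1)}-\tfrac12\big),$$
where $u_{(1)}$ is the first control coordinate of agent 1. All other rewards vanish. Later transitions keep the state and emit uniform observations. The model is $(\beta,1)$-smooth because $|f(1)+f(-1)|+|f(1)-f(-1)|\le2$ whenever $|f|\le1$.

Put $\Xi_a\doteq S^{-1}\sum_s|\xi_{a,s}|$ and $c_0\doteq\int\psi'$. A plan whose first control $u_0$ lies in cell $a$ has value at most
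$$\tfrac12\textstyle\int|F_\xi(u_0,z^1)|\,\mathrm dz^1\le\tfrac12c_0\eta\,\Xi_a.\tag{9}$$
This bound is attained by placing $u_0$ at a maximizer of $\psi$ in the cell and letting agent 1 follow the sign of $F_\xi$.

*The priors.* Take $q=\lceil\log_2(40S)\rceil$ in Lemma 5. Under $\mathbb P_0$, all entries of $\xi$ are independent with law $\mu_0$. Under $\mathbb P_a$, for $a=1,\dots,A$, the entries of row $a$ have law $\mu_1$ instead.

Let $R=\lfloor\eta^{-2}\rfloor$ and $N_0=\lfloor SR/2\rfloor$, and choose the least $k$ with $AN_0\ge20N$. Then $2^{(2\beta+D)k}\asymp N$, so $\eta\asymp N^{-\theta}$ and $q\asymp\log N$.

By Hoeffding's inequality, every row average $\Xi_{a'}$ is within $g/4$ of its mean, except with probability $2Ae^{-Sg^2/8}=o(1)$. On that event, under $\mathbb P_a$, (9) shows that any plan starting outside cell $a$ loses at least
$$c_0\eta g/4\ge cN^{-\theta}/\log^2N.\tag{10}$$

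*The data.* Attach to each row $a$ a stream of pairs $(s,y^*)$, all independent given $\xi$. Here $s$ is a uniform cell of $Z^1$, and $y^*$ is a sign of mean $\eta\xi_{a,s}$.

When the learner samples $p_0$ at a control $u$ in cell $a$, read the next pair of stream $a$. Draw $z^1$ uniformly in cell $s$, and draw the other observations uniformly. With probability $\psi(\omega(u))\psi'(\omega(z^1))$, set $y=y^*$; otherwise let $y$ be a fair sign. This simulates $p_0$ exactly, including the hidden state. Nothing else in the model depends on $\xi$.

By Chernoff's bound, the first $N_0$ pairs of a stream contain no cell more than $R$ times, except with probability $Se^{-R/6}=o(1)$. Condition on their cells and apply Lemma 5 to each of the $S$ entries of the row. The laws of the first $N_0$ pairs of stream $a$ under $\mathbb P_0$ and $\mathbb P_a$ are then within $S2^{1-q}+o(1)\le1/20+o(1)$ in total variation.

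*The conclusion.* Let $E_a$ be the event that $\hat\rho$ starts in cell $a$ or that stream $a$ is read more than $N_0$ times. It is determined by the first $N_0$ pairs of stream $a$, the other streams and the auxiliary randomness. The last two are independent of stream $a$ and have the same law under $\mathbb P_0$ and $\mathbb P_a$. Also, at most $1+N/N_0$ of the events $E_a$ can occur together. Therefore
$$\frac1A\sum_a\mathbb P_a(E_a)\le\frac1A\sum_a\mathbb P_0(E_a)+\frac1{20}+o(1)\le\frac1{10}+o(1).$$
For a uniformly random $a$, the loss (10) thus occurs with probability at least $9/10-o(1)$. For large $N$, it occurs with probability at least $3/4$ for some fixed $\xi$. $\square$

The horizon enters Theorem 2 through the constant and through the power of the logarithm. We next show that this power must grow linearly with $\ell$ in general. The proof stacks bumps of all dyadic shapes, a classical device in hyperbolic-cross approximation [Dũng et al., 2018].

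**Theorem 4.** *Fix a non-integer $\beta>0$, $\ell\ge2$ and $U=[0,1]^D$ with $D\ge1$, and suppose the agents receive no observations. There is $c>0$ such that the following holds for all large $N$. For any learner that sees the controls and rewards of $N$ episodes, some $(\beta,1)$-smooth Dec-POMDP satisfies*
$$\mathbb P\big\{J^*-J(\hat\rho)\ge cN^{-\theta}(\log N)^{(\ell-2)(1-\theta)}\big\}\ge3/4.$$

*Proof.* Constants here may depend on $\ell$. Let $T=\ell-1$. Fix a $C^\infty$ function $\psi:\mathbb R^D\to[0,1]$ supported in $[-1,1]^D$ with $\psi(0)=1$. Put $\psi_k(u)\doteq c_22^{-\beta k}\psi(2^ku)$, with $c_2$ small enough that $\sum_k\psi_k\le1$.

Fix an integer $m$ and a vector $v\in U^T$. The hidden state contains a counter that starts at zero. At each interval $t<T$, the counter increases by $k\in\{0,\dots,m\}$ with probability $\psi_k(u_t-v_t)$. Otherwise it is destroyed for good. The last transition also appends a sign to the state, equal to $+1$ if the counter ends at $m$ and fair otherwise. This sign is paid at interval $T$ and is the only reward. Its mean is
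$$F_v(u)=\sum_{|\mathbf k|=m}\prod_{t<T}\psi_{k_t}(u_t-v_t).$$
The sum has $K\asymp m^{\ell-2}$ terms, all maximal at $u=v$. So $J^*=c_2^TK2^{-\beta m}$.

We check smoothness. Each transition function in Definition 1 is bounded by 1 and equals a constant plus $\sum_k\lambda_k\psi_k(\cdot-v_t)$ with $|\lambda_k|\le2$. Its derivatives of orders $1,\dots,\lfloor\beta\rfloor$ are $O(c_2)$. With $\beta'=\beta-\lfloor\beta\rfloor\in(0,1)$, its derivatives of order $\lfloor\beta\rfloor$ vary over distance $\varrho$ by
$$O\Big(c_2\sum_k2^{-\beta'k}\min(1,2^k\varrho)\Big)=O(c_2\varrho^{\beta'}).$$
So the model is $(\beta,1)$-smooth for a small $c_2$ independent of $m$.

Draw $v$ uniformly. If $|\mathbf k|=|\mathbf k'|=m$, then $\sum_t\max(k_t,k'_t)=m+\|\mathbf k-\mathbf k'\|_1/2$. Bounding the volumes of the intersections of supports gives, for every $u$,
$$\mathbb E_vF_v(u)^2\le2^{DT}2^{-(2\beta+D)m}\sum_{\mathbf k,\mathbf k'}2^{-D\|\mathbf k-\mathbf k'\|_1/2}\le V_m\doteq c_3K2^{-(2\beta+D)m}.$$
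Choose the least $m$ with $V_m\le1/(50N)$. Then $V_m\asymp1/N$, $m\asymp\log N$ and $J^*\asymp N^{-\theta}K^{1-\theta}$.

Let $\mathbb P_v$ be the law of the interaction in model $v$, and $\mathbb P_0$ its law when all signs are fair. For large $N$ we have $F_v^2\le1/2$, so $-\frac12\log(1-F_v^2)\le F_v^2$. The chain rule gives $\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le NV_m\le1/50$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

Under $\mathbb P_0$, the output control sequence $\hat u$ is independent of $v$. Markov's inequality bounds the probability of $F_v(\hat u)\ge J^*/2$ by $4V_m/(J^*)^2=o(1)$. Under $\mathbb P_v$, averaged over $v$, this probability is therefore at most $1/10+o(1)$. Some $v$ thus forces a loss of at least $J^*/2$ with probability at least $3/4$. $\square$

## 6 Discussion

Theorem 2 extends the convergence theorem of Dibangoye and Buffet [2018] from finite to smooth continuous Dec-POMDPs. It dispenses with their estimation and visitation assumptions and supplies the PAC guarantee they asked about. Theorem 3 shows that its exponent $2+(d_u+d_z)/\beta$ cannot be lowered. That exponent is already forced by two control intervals and two hidden states, and neither longer horizons nor richer state spaces increase it.

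The guarantee concerns Algorithm 1 rather than oSARSA, and it is statistical. The maximization of (7) is finite, but we make no claim that it is efficient. The constant is exponential in $\ell$, as it must be already for finite single-agent problems [Krishnamurthy et al., 2016]. Definition 1 requires noise: it excludes controls that move a continuous state deterministically, as well as continuous observations shared exactly between agents.

Two questions remain open. The first is the exact power of the logarithm, which Theorems 2 and 4 show to be of order $\ell$ only for teams without observations and non-integer $\beta$. The second is the optimal cumulative regret, since Algorithm 1 explores without regard to reward.
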